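\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcounter{alg}
\newcommand{\boxalg}[3]{\par\medskip\refstepcounter{alg}\label{#1}\noindent
\fbox{\begin{minipage}{0.97\textwidth}{\bf Algorithm \thealg: #2}\par\smallskip #3\end{minipage}}\par\medskip}

\begin{document}

\title{Optimal quantum speedup of Monte Carlo methods\\ with random running times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum computer can estimate the mean output of a subroutine with variance $\sigma^2$ to accuracy $\epsilon$ using $O(\sigma/\epsilon)$ calls. However, each call is charged the worst-case running time of the subroutine, whereas classical sampling pays only the average. We determine the optimal quantum cost when the running time $T$ is random. We show that $O((\sigma/\epsilon)\sum_t\sqrt{\Pr[T\ge t]})$ steps of the subroutine suffice, and that $O(\E[T]/\epsilon)$ steps suffice if its output is bounded. More generally, for every moment condition on the output, every tail bound on $T$, every failure probability and every budget large enough to see an output, we find the smallest achievable error up to a constant factor. The algorithms need no prior knowledge of the variance or of the distribution of $T$. They also give a faster quantum algorithm for multilevel Monte Carlo.
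\end{abstract}

\section{Introduction}

Many Monte Carlo simulations run until something happens: a particle is absorbed, a queue empties, or two Markov chains coalesce. Such a simulation is an algorithm $\A$ with a random output $X$ and a random running time $T$, and the two may be strongly correlated. Suppose that $X$ has mean $\mu$ and variance $\sigma^2$. Averaging independent runs estimates $\mu$ to within $\epsilon$ in an expected $O(\E[T]\sigma^2/\epsilon^2)$ steps.

Montanaro~\cite{mon} showed that a quantum computer needs only $\widetilde O(\sigma/\epsilon)$ uses of $\A$, and Kothari and O'Donnell~\cite{ko} reduced this to the optimal $O(\sigma/\epsilon)$. But these algorithms run $\A$ in superposition, so each use lasts as long as the slowest branch. The total cost is $O(T_{\max}\sigma/\epsilon)$, where $T_{\max}$ is the worst-case running time. If $T$ is unbounded, $\A$ must be cut off at a time which it exceeds with probability $O(\epsilon^2/\sigma^2)$. This can cancel the whole speedup, as happens when $\Pr[T\ge t]=1/t^2$.

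Here we replace $T_{\max}$ by the best possible quantity. Write
\[ p_t=\Pr[T\ge t],\qquad L(N)=\sum_{t=1}^N\sqrt{p_t},\qquad T_N=\min\{T,N\}. \]
Our algorithm is given only a failure probability $\delta$ and a budget $N$, which should be at least the median of $T$. It uses $O(N\log 1/\delta)$ steps of $\A$, and with probability at least $1-\delta$ its output satisfies
\begin{equation}\label{eq:main}
|\widetilde\mu-\mu|=O\Big(\frac{\sigma}{N}\sum_{t=1}^N\sqrt{\Pr[T\ge t]}\Big).
\end{equation}
Thus accuracy $\epsilon\le\sigma$ costs $O(L(\infty)\sigma/\epsilon)$ steps. We always have $L(\infty)\le T_{\max}$. By Markov's inequality, we also have $L(\infty)=O(\|T\|_a)$ for each fixed $a>2$, where $\|T\|_a=\E[T^a]^{1/a}$.

The same question can be asked under any moment condition. For $1<r\le\infty$, let $\sigma_r=\|X-\mu\|_r$, define $q$ by $1/q+1/r=1$, and set
\begin{equation}\label{eq:err}
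\Err_r(N)=\begin{cases}(L(N)/N)^{2/q} & \text{if }1<r\le 2,\\ \|T_N\|_q/N & \text{if }2<r\le\infty.\end{cases}
\end{equation}
We prove that {\em the optimal error with $\Theta(N\log1/\delta)$ steps is $\Theta(\sigma_r\Err_r(N))$}. The upper bounds are Theorems~\ref{thm:var} and~\ref{thm:high}. The lower bound, Theorem~\ref{thm:lower}, holds separately for every tail bound $(p_t)$, every $N$ and every $\delta\le1/3$. Throughout, implied constants may depend on $r$.

\subsection{Prior work}

Quantum mean estimation rests on amplitude estimation~\cite{bhmt}. Montanaro's algorithm~\cite{mon}, which builds on work of Heinrich~\cite{hein}, requires an upper bound on $\sigma$. Hamoudi~\cite{ham} removed this requirement, and Kothari and O'Donnell~\cite{ko} then removed all logarithmic factors. Blanchet, Szegedy and Wang~\cite{bsw} treated infinite variance. These results count complete uses of $\A$, so they concern deterministic $T$. We use the algorithm of~\cite{ko} as a subroutine.

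Algorithms whose branches stop at different times were studied by Ambainis, for search~\cite{amb10} and for amplitude amplification~\cite{amb12}. Chakraborty, Gily\'en and Jeffery~\cite{cgj} extended the latter to amplitude estimation. The closest result to ours is due to Hamoudi and Magniez~\cite[Theorem C.3]{hm}. For $X\ge0$ with $\|X\|_2\le\Delta\mu$, they estimate $\mu$ to relative error $\epsilon$ in time $\widetilde O(\Delta\epsilon^{-2}\|T\|_2\log^4T_{\max})$, up to a further logarithm depending on prior bounds on $\mu$. For this task~\eqref{eq:main} gives $O(\Delta\epsilon^{-1}L(\infty))$ steps. By the triangle and Cauchy--Schwarz inequalities,
\[ \|T\|_2\le L(\infty)\le\|T\|_2\sqrt{1+\ln T_{\max}}. \]
It may be possible to approach our upper bounds to within polylogarithmic factors by combining these earlier tools. Our results lose no such factors. They also show that $\|T\|_2$ is not the right parameter: it can be too small when only the variance is bounded, and far too large when a higher moment is bounded.

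For search with unknown times, the worst-case complexity is settled by a lower bound of Ambainis, Kokainis and Vihrovs~\cite{akv} and by algorithms of Jeffery~\cite{jef} and Vihrovs~\cite{vih}. We borrow from these algorithms the idea of a quantum walk along the time line of a subroutine, with a weight for each time. We compose such walks using the transducers of Belovs, Jeffery and Yolcu~\cite{bjy}. Apers, Roland and Zhang~\cite{arz} and Cornelissen, Apers and Gribling~\cite{cag} showed that walk operators act as transducers for reflections, and the latter applied this to amortised costs and to mean estimation within a volume algorithm. Lemma~\ref{lem:walk} below is an instance of this principle.

\subsection{Techniques}

\begin{table}[t]
\centering
\begin{tabular}{|c|l|l|}
\hline
Algorithm & Condition on the output & Steps sufficient for error $\epsilon\le\sigma_r$\\
\hline
\ref{alg:var} & $\sigma_r<\infty$, $1<r<2$ & $O(L(\infty)(\sigma_r/\epsilon)^{q/2})$\\
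\ref{alg:var} & variance $\sigma^2$ & $O(L(\infty)\,\sigma/\epsilon)$\\
\ref{alg:high} & $\sigma_r<\infty$, $2<r<\infty$ & $O(\|T\|_q\,\sigma_r/\epsilon)$\\
\ref{alg:high} & $X\in[0,1]$ & $O(\E[T]/\epsilon)$\\
\hline
\end{tabular}
\caption{Consequences of the upper bounds, for constant failure probability.}
\label{tab}
\end{table}

The algorithms behind Table~\ref{tab} have three ingredients. The first is a walk which moves forwards and backwards through the steps of $\A$. Given numbers $b_t\ge\sqrt{p_t}$, it simulates a complete use of $\A$ at an amortised cost of $O(\sum_t b_t)$ steps.

The second is a way to find such numbers. Applying amplitude estimation directly to $\Pr[T>t]$ would cost $t$ steps per iteration, which is too much. Instead, as in~\cite{amb12}, we use the estimates for earlier times to speed up estimation at later times. We choose the accuracies so that the errors compound to only a constant factor, while the total cost remains $O(N)$.

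The third ingredient is for $r>2$. Rare, long runs then contribute less to the mean, and we exploit this by importance sampling. The walk prepares a state in which long runs have reduced amplitude, and their outputs are scaled up to compensate.

For the lower bound, we move the distribution of the input along a smooth path whose generator almost commutes with every query. The acceptance probability of a fast algorithm is then a slowly growing analytic function of the position on the path. Such a function cannot be very small on an interval and large just beyond it.

\subsection{Applications}

\begin{itemize}
\item {\bf Las Vegas samplers.} If a distribution can be sampled exactly in expected time $\tau$, the mean of any $[0,1]$-valued function under it can be estimated in $O(\tau/\epsilon)$ steps. Classical averaging uses $O(\tau/\epsilon^2)$.

\item {\bf Power-law running times.} Suppose that $\Pr[T\ge t]\le t^{-a}$ with $a>1$, and let $n=\sigma/\epsilon$. Classical averaging uses $O(n^2)$ steps, and truncation followed by~\cite{ko} uses $O(n^{1+2/a})$. The optimal quantum cost is $\Theta(n)$ for $a>2$, $\Theta(n\log n)$ for $a=2$, and $\Theta(n^{2/a})$ for $a<2$.

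\item {\bf Multilevel Monte Carlo.} If level $\ell$ costs $C_\ell$ steps and its output has second moment at most $s_\ell^2$, the sum of the level means can be estimated in $O(\max_\ell C_\ell+\epsilon^{-1}\sum_\ell C_\ell s_\ell)$ steps (Section~\ref{sec:ml}).
\end{itemize}

\section{Algorithms}

We model $\A$ by unitaries $U_1,U_2,\dots$, each acting on finitely many qubits of a register which starts in the state $\ket0$. After each $U_t$ a flag qubit is measured. Let $\Pi$ be the projector onto the outcome ``halt''. When this outcome first occurs, we set $T=t$, measure the register to obtain $x$, and output $X=\phi(t,x)$ for a known function $\phi$. We assume that $T$ is finite almost surely. Classical randomised algorithms take this form once they are made reversible.

A {\em step} is one controlled use of $\sum_t\proj t\otimes U_t$ or of its inverse, as in~\cite{jef,vih}. If $\A$ is a loop, a step is one use of the loop body. If each $U_t$ makes one query to an input, a step costs $O(1)$ queries. For an arbitrary list of gates, it requires random access to the list. We count only steps, and make no claim of optimality for the number of other gates.

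Let $\A_N$ be the algorithm $\A$ forced to halt at time $N$, and let $\mathcal H$ be the space of the qubits it uses. Set $\Pi_t=\Pi$ for $t<N$ and $\Pi_N=I$. The halting and running parts of the state are defined by
\[ u_0=\ket0,\qquad h_t=\Pi_tU_tu_{t-1},\qquad u_t=(I-\Pi_t)U_tu_{t-1}. \]
Then $\|u_{t-1}\|^2=p_t$ for $t\le N$. Measuring $\sum_t\ket t h_t$ gives an outcome $(t,x)$ of $\A_N$, and the flag in $x$ records whether $T\le N$.

We use the following two results. In each, $R$ is a unitary which prepares a state from a known basis state, and controlled uses of both $R$ and $R^{-1}$ are allowed.

\begin{thm}[Amplitude estimation~\cite{bhmt}]\label{thm:ae}
Let $a$ be the norm of the projection of the prepared state onto a known subspace, and let $0<e\le1$. With $O(1/e)$ uses of $R$, one can output $\widetilde a\in[0,1]$ such that $|\widetilde a-a|\le e$ with probability at least $8/\pi^2$.
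\end{thm}

\begin{thm}[Kothari and O'Donnell~\cite{ko}]\label{thm:ko}
Let $Y$ be a known real function of the outcome of measuring the prepared state. Given an integer $n\ge1$, with $O(n)$ uses of $R$ one can estimate $\E[Y]$ to within $\sqrt{\operatorname{Var}(Y)}/n$ with probability at least $2/3$. No bound on the variance is required.
\end{thm}

Any constant success probability above $1/2$ can be raised to $1-\delta$ by taking the median of $O(\log1/\delta)$ repetitions. We call this {\em powering}.

\subsection{Reflecting about the output state}

Fix positive numbers $\lambda_1,\dots,\lambda_N$. In the space $\mathcal P=\C\ket\bot\oplus(\C^N\otimes\mathcal H)$, define
\[ \psi=\sum_{t=1}^N\lambda_t\ket t h_t,\qquad \chi=\ket\bot+\psi,\qquad R=2\frac{\proj\chi}{\|\chi\|^2}-I. \]
Then $R=R^{-1}$. If every $\lambda_t=1$, then $R\ket\bot=\psi$ is the output state of $\A_N$. We will show that a use of $R$ effectively costs $O(B)$ steps, whenever $B\ge1$ and the weights $w_1,\dots,w_N>0$ satisfy
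\begin{equation}\label{eq:cond}
\sum_{t=1}^N\frac{p_t}{w_t}\le B,\qquad\qquad \lambda_t^2\sum_{s=1}^tw_s\le B\quad\text{for all }t\le N.
\end{equation}

Let $\mathcal L$ be a space orthogonal to $\mathcal P$, spanned by vectors $\ket{t,\mathrm{in}}y$ and $\ket{t,\mathrm{out}}y$ with $1\le t\le N$ and $y\in\mathcal H$. Let $W$ act as the identity on $\mathcal P$ and exchange $\ket{t,\mathrm{in}}y$ with $\ket{t,\mathrm{out}}U_ty$. Let $\mathcal K\subseteq\mathcal P\oplus\mathcal L$ be the span of the vectors
\begin{align}
&\ket\bot+w_1^{-1/2}\ket{1,\mathrm{in}}\ket0, \label{eq:k1}\\
&w_t^{-1/2}\ket{t,\mathrm{out}}y+\lambda_t\ket t y &&(\Pi_ty=y), \label{eq:k2}\\
&w_t^{-1/2}\ket{t,\mathrm{out}}y+w_{t+1}^{-1/2}\ket{t+1,\mathrm{in}}y &&(\Pi_ty=0,\ t<N). \label{eq:k3}
\end{align}
The walk operator is $S=W(2P_{\mathcal K}-I)$, where $P_{\mathcal K}$ projects onto $\mathcal K$. As $\mathcal K$ does not depend on the $U_t$, applying $S$ costs two steps.

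\begin{lem}\label{lem:walk}
If~\eqref{eq:cond} holds, there is a linear map $\Gamma:\mathcal P\to\mathcal L$ with $\|\Gamma\|^2\le2B$ such that $S(\xi+\Gamma\xi)=R\xi+\Gamma\xi$ for all $\xi\in\mathcal P$.
\end{lem}

\begin{proof}
First set
\[ \Gamma\chi=\sum_t w_t^{-1/2}\big(\ket{t,\mathrm{in}}u_{t-1}+\ket{t,\mathrm{out}}U_tu_{t-1}\big). \]
The vector $\chi+\Gamma\chi$ is the sum of~\eqref{eq:k1}, the vectors~\eqref{eq:k2} with $y=h_t$, and the vectors~\eqref{eq:k3} with $y=u_t$. So it lies in $\mathcal K$. It is fixed by $W$, and hence by $S$. Also $\|\Gamma\chi\|^2=2\sum_tp_t/w_t\le2B\|\chi\|^2$.

Next let $\xi=\xi_0\ket\bot+\sum_t\ket t\xi_t$ be orthogonal to $\chi$. Starting from $f_{N+1}=0$, define
\[ g_t=\lambda_t\Pi_t\xi_t+(I-\Pi_t)f_{t+1},\qquad f_t=U_t^{-1}g_t,\qquad
\Gamma\xi=\sum_tw_t^{1/2}\big(\ket{t,\mathrm{in}}f_t-\ket{t,\mathrm{out}}g_t\big). \]
By the definition of $g_t$, the vector $\xi+\Gamma\xi$ is orthogonal to~\eqref{eq:k2} and~\eqref{eq:k3}. Further,
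\[ \ip{u_{t-1}}{f_t}=\ip{h_t+u_t}{g_t}=\lambda_t\ip{h_t}{\xi_t}+\ip{u_t}{f_{t+1}}. \]
Summing over $t$, the inner product of~\eqref{eq:k1} with $\xi+\Gamma\xi$ is $\xi_0+\ip{u_0}{f_1}=\ip\chi\xi=0$. So $\xi+\Gamma\xi$ is orthogonal to $\mathcal K$. Since $W\Gamma\xi=-\Gamma\xi$, we get $S(\xi+\Gamma\xi)=-\xi+\Gamma\xi$, as required. From $\|f_t\|^2=\|g_t\|^2\le\lambda_t^2\|\xi_t\|^2+\|f_{t+1}\|^2$ we obtain
\[ \|\Gamma\xi\|^2\le2\sum_sw_s\sum_{t\ge s}\lambda_t^2\|\xi_t\|^2\le2B\|\xi\|^2. \]
Finally, $\Gamma\chi$ and $\Gamma\xi$ lie in different eigenspaces of $W$, so they are orthogonal. Extending $\Gamma$ linearly therefore preserves the norm bound.
\end{proof}

In the language of~\cite{bjy}, $S$ is a transducer for $R$. The next lemma follows by their method, which we include for completeness.

\begin{lem}\label{lem:sim}
Given $(w_t)$, $(\lambda_t)$, $B\ge1$ and an algorithm making at most $Q\ge1$ controlled uses of $R$, one can construct an algorithm using $O(QB)$ steps with the following property. If~\eqref{eq:cond} holds, the two output distributions are within total variation distance $1/100$.
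\end{lem}

\begin{proof}
Defer all measurements, and enlarge $\mathcal P$ and $\mathcal L$ by the control qubit and the workspace of the algorithm. Lemma~\ref{lem:walk} still holds for the controlled versions of $R$ and $S$, taking $\Gamma=0$ when the control is off. The algorithm starts in a known unit vector $\xi_1$ and computes $\xi_{j+1}=V_jR\xi_j$ for $j=1,\dots,Q$, where the unitaries $V_j$ are known.

Define $\widehat S$ on $\C^Q\otimes(\mathcal P\oplus\mathcal L)$ as follows. First apply $I\otimes S$. Then map $\ket j\xi\mapsto\ket{j+1}V_j\xi$ for $\xi\in\mathcal P$, where $\ket{Q+1}$ means $\ket1$, and leave $\C^Q\otimes\mathcal L$ unchanged. By Lemma~\ref{lem:walk},
\[ \widehat S(\ket1\xi_1+v)=\ket1\xi_{Q+1}+v,\qquad\text{where}\quad v=\sum_{j=2}^Q\ket j\xi_j+\sum_{j=1}^Q\ket j\Gamma\xi_j. \]
Here $\|v\|^2\le3QB$, and $v$ lies in the orthogonal complement $\mathcal M$ of $\ket1\otimes\mathcal P$.

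Now work in $(\C^K\otimes\mathcal P)\oplus\mathcal M$. For $k=1,\dots,K$ in turn, apply $\widehat S$ to the direct sum of the $k$th copy of $\mathcal P$ and $\mathcal M$. If $\ket{\mathrm{unif}}$ is the uniform superposition in $\C^K$, this sequence maps
\[ \ket{\mathrm{unif}}\xi_1+v/\sqrt K\ \mapsto\ \ket{\mathrm{unif}}\xi_{Q+1}+v/\sqrt K. \]
By unitarity, it maps $\ket{\mathrm{unif}}\xi_1$ to within distance $2\|v\|/\sqrt K$ of $\ket{\mathrm{unif}}\xi_{Q+1}$. This is at most $1/100$ for some $K=O(QB)$.
\end{proof}

In particular, if $b_t>0$ and $b_t\ge\sqrt{p_t}$ for all $t\le N$, then~\eqref{eq:cond} holds with
\begin{equation}\label{eq:std}
\lambda_t=1,\qquad w_t=b_t,\qquad B=\sum_{t\le N}b_t.
\end{equation}

\subsection{Estimating the tail of the running time}

We now find suitable numbers $b_t$, one dyadic interval at a time.

\boxalg{alg:tail}{Bounding the tail of the running time}{
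{\bf Input:} an algorithm $\A$ and an integer $N\ge1$.
\begin{enumerate}
\item Set $J=\lceil\log_2N\rceil$ and $b_1=1$.
\item For $j=0,\dots,J-1$:
\begin{enumerate}
\item Set $B_j=\sum_{t\le2^j}b_t$ and $e_j=B_j/(2^j(J-j)^2)$.
\item Use Theorem~\ref{thm:ae} to estimate $a_j=\sqrt{\Pr[T>2^j]}$ to within $e_j$. Implement it by Lemma~\ref{lem:sim}, applied to $\A_{2^j}$ with the parameters~\eqref{eq:std}. Power to failure probability $2^{j-J}/100$, and call the result $\widetilde a_j$.
\item Set $b_t=\min\{1,\widetilde a_j+e_j\}$ for $2^j<t\le2^{j+1}$.
\end{enumerate}
\item Output $b_1,\dots,b_N$.
\end{enumerate}}

\begin{lem}\label{lem:tail}
Algorithm~\ref{alg:tail} uses $O(N)$ steps and outputs numbers $b_t\in(0,1]$. With probability at least $0.99$,
\[ \sqrt{p_t}\le b_t\le326\,L(t)/t\quad\text{for all }t\le N,\qquad\text{and}\qquad\sum_{t\le N}b_t\le162\,L(N). \]
\end{lem}

\begin{proof}
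We always have $1\le B_j\le2^j$, so $0<e_j\le1$. Round $j$ consists of $O(J-j)$ repetitions, each using $O(B_j/e_j)$ steps. The total is $O(\sum_{j<J}2^j(J-j)^3)=O(N)$.

If round $j$ succeeds, then $\sqrt{p_t}\le a_j\le b_t\le a_j+2e_j$ for $2^j<t\le2^{j+1}$. So, as long as all earlier rounds have succeeded, \eqref{eq:cond} holds in the current round. By a union bound, all rounds succeed with probability at least $0.99$. In that case, defining $B_J$ like the other $B_j$,
\[ B_{j+1}\le\Big(1+\frac2{(J-j)^2}\Big)B_j+2^ja_j. \]
The product of the factors in brackets is at most $e^{\pi^2/3}<27$. As $p_t$ is non-increasing, $2^ia_i\le2\sum_{2^{i-1}<t\le2^i}\sqrt{p_t}$. Hence, for all $j\le J$,
\[ B_j\le27\Big(1+\sum_{i<j}2^ia_i\Big)\le81\,L(2^j). \]
The bound on $\sum_t b_t$ follows from $L(2^J)\le L(2N)\le2L(N)$. For $2^j<t\le2^{j+1}$, using $a_j\le L(2^j)/2^j$, we have $b_t\le a_j+2B_j/2^j\le163\,L(2^j)/2^j\le326\,L(t)/t$.
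\end{proof}

\subsection{Estimating the mean with bounded variance}

As in~\cite{mon}, we centre the output at a sampled value. The resulting algorithm also handles infinite variance without modification.

\boxalg{alg:var}{Approximating the mean with bounded variance}{
{\bf Input:} an algorithm $\A$ and an integer $N$ such that $\Pr[T>N]\le1/2$.
\begin{enumerate}
\item Run $\A$ seven times, for at most $N$ steps each. Let $\widetilde m$ be the first output obtained, or 0 if there is none. Define a function $Y$ of the outcome of $\A_N$ by $Y=X-\widetilde m$ if $T\le N$, and $Y=0$ otherwise.
\item Run Algorithm~\ref{alg:tail}. Choose parameters by~\eqref{eq:std} and set $n=\lceil N/B\rceil$.
\item Estimate $\E[Y]$ using Theorem~\ref{thm:ko} with this $n$, implemented by Lemma~\ref{lem:sim}. Power to failure probability $1/100$.
\item Output the estimate plus $\widetilde m$.
\end{enumerate}}

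\begin{thm}\label{thm:var}
Let $1<r\le2$ and $\Pr[T>N]\le1/2$. Algorithm~\ref{alg:var} uses $O(N)$ steps and, with probability at least $0.9$, estimates $\mu$ to within $O(\sigma_r\Err_r(N))$. For $r=2$ this is the bound~\eqref{eq:main}. After powering, it uses $O(N\log1/\delta)$ steps and fails with probability at most $\delta$.
\end{thm}

\begin{proof}
As $B\le N$, the number of steps is $O(N+nB)=O(N)$.

We first analyse the centring, for any $1<r\le\infty$. No output is obtained with probability at most $2^{-7}$. Otherwise $\widetilde m$ is distributed as $X$ conditioned on $T\le N$, and by Markov's inequality $|\widetilde m-\mu|>200\sigma_r$ with probability at most $1/100$. So, with probability at least $0.98$, $\|X-\widetilde m\|_r\le201\sigma_r$. In both cases of~\eqref{eq:err} we have $p_{N+1}^{1/q}\le\Err_r(N)$. H\"older's inequality then gives
\begin{equation}\label{eq:centre}
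\|Y\|_r\le201\sigma_r,\qquad|\mu-\widetilde m-\E[Y]|=\big|\E[(X-\widetilde m)\mathbf 1_{T>N}]\big|\le201\sigma_r\Err_r(N).
\end{equation}

Assume also that Algorithm~\ref{alg:tail} succeeds. Then~\eqref{eq:cond} holds and $1/n\le162\,L(N)/N$. It now suffices to show that each repetition in step 3 has error $O(\|Y\|_r\,n^{-2/q})$ with probability at least $0.6$. For $r=2$ this follows from Theorem~\ref{thm:ko} and Lemma~\ref{lem:sim}.

For $r<2$, let $Q$, with $n\le Q=O(n)$, bound the number of uses of $R$. Set $\theta=(100Q)^{-2}$ and $M=\|Y\|_r$. The event $|Y|>M\theta^{-1/r}$ has probability at most $\theta$. Let $\psi'$ be obtained from $\psi$ by deleting these outcomes and renormalising, and let $R'$ and $Y'$ be the corresponding reflection and random variable. Then $\|\psi-\psi'\|\le\sqrt{2\theta}$, so $\|R-R'\|\le4\sqrt\theta$. Replacing $R$ by $R'$ thus changes the output distribution by at most $4Q\sqrt\theta=0.04$. Moreover,
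\[ \E[Y'^2]\le2M^2\theta^{1-2/r},\qquad|\E[Y']-\E[Y]|\le2(\theta M+\theta^{1/q}M), \]
where the second bound uses H\"older's inequality. Applying Theorem~\ref{thm:ko} to $R'$, the error is
\[ O\big(M\theta^{1/2-1/r}/n+M\theta^{1/q}\big)=O(Mn^{-2/q}) \]
with probability at least $2/3-0.04-0.01>0.6$.
\end{proof}

\subsection{Estimating the mean with bounded higher moments}

We now let $\lambda_t$ decrease with $t$. If every $\lambda_t\le1$, then $\|\psi\|\le1$ and
\begin{equation}\label{eq:kappa}
R\ket\bot=(\sqrt\kappa-1)\ket\bot+\sqrt\kappa\,\psi,\qquad\text{where}\quad\sqrt\kappa=\frac2{1+\|\psi\|^2}\in[1,2].
\end{equation}
So the probability of each outcome $(t,x)$ of $\A_N$ is multiplied by $\kappa\lambda_t^2$. The factor $\kappa$ is unknown, but it can be estimated from the amplitude of $\ket\bot$.

\boxalg{alg:high}{Approximating the mean with long runs suppressed}{
{\bf Input:} $\A$, an integer $N$, a function $Y$ of the outcome of $\A_N$, and $q\in[1,2)$.
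\begin{enumerate}
\item Run Algorithm~\ref{alg:tail} and set $\Lambda=(\sum_{t\le N}t^{q-1}b_t^2)^{1/2}$.
\item Set $\lambda_t^2=t^{q-2}$, $w_t=\Lambda t^{1-q}$, $B=\Lambda/(2-q)$ and $n=\lceil N/B\rceil$. Implement the next two steps by Lemma~\ref{lem:sim}, powering each to failure probability $1/100$.
\item Apply Theorem~\ref{thm:ko}, with this $n$, to the state $R\ket\bot$ and the function equal to $Y(t,x)/\lambda_t^2$ on $(t,x)$ and to 0 on $\bot$. Call the result $\widetilde y$.
\item Use Theorem~\ref{thm:ae} to estimate $\sqrt\kappa-1$ to within $1/n$. Call the result $\widetilde a$.
\item Output $\widetilde y/(1+\widetilde a)^2$.
\end{enumerate}}

\begin{lem}\label{lem:weighted}
Fix $q\in[1,2)$. Algorithm~\ref{alg:high} uses $O(N)$ steps and, with probability at least $0.97$, estimates $\E[Y]$ to within
\[ O\Big(\frac1N\sqrt{\E[T_N^q]\;\E[T_N^{2-q}Y^2]}\Big). \]
\end{lem}

\begin{proof}
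We always have $1\le\Lambda\le N$, so the number of steps is $O(N+nB)=O(N)$. Assume that Algorithm~\ref{alg:tail} succeeds. Then $\sum_tp_t/w_t\le\Lambda\le B$. Also $\sum_{s\le t}s^{1-q}\le t^{2-q}/(2-q)$, so~\eqref{eq:cond} holds.

We next bound $\Lambda$, by a form of Hardy's inequality. By Cauchy--Schwarz,
\[ L(t)^2\le\sum_{s\le t}s^{-q/2}\cdot\sum_{s\le t}s^{q/2}p_s=O\Big(t^{1-q/2}\sum_{s\le t}s^{q/2}p_s\Big). \]
Since $b_t=O(L(t)/t)$ and $q<2$, it follows that
\[ \Lambda^2=O\Big(\sum_{s\le N}s^{q/2}p_s\sum_{t\ge s}t^{q/2-2}\Big)=O\Big(\sum_{s\le N}s^{q-1}p_s\Big)=O(\E[T_N^q]). \]
Hence $1/n=O(\E[T_N^q]^{1/2}/N)$.

Let $D=\E[T_N^{2-q}Y^2]^{1/2}$, so that $|\E[Y]|\le D$. By~\eqref{eq:kappa}, the variable in step 3 has mean $\kappa\E[Y]$ and second moment $\kappa D^2\le4D^2$. Write $\widetilde\kappa=(1+\widetilde a)^2\ge1$. If steps 3 and 4 succeed, then $|\widetilde y-\kappa\E[Y]|\le2D/n$ and $|\widetilde\kappa-\kappa|\le4/n$. Therefore $|\widetilde y/\widetilde\kappa-\E[Y]|\le|\widetilde y-\widetilde\kappa\E[Y]|\le6D/n$.
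\end{proof}

\begin{thm}\label{thm:high}
Let $2<r\le\infty$ and $\Pr[T>N]\le1/2$. Step 1 of Algorithm~\ref{alg:var}, followed by Algorithm~\ref{alg:high} and the addition of $\widetilde m$, uses $O(N)$ steps and estimates $\mu$ to within $O(\sigma_r\Err_r(N))$ with probability at least $0.9$. After powering, it uses $O(N\log1/\delta)$ steps and fails with probability at most $\delta$.
\end{thm}

\begin{proof}
As $2/r+(2-q)/q=1$, H\"older's inequality gives $\E[T_N^{2-q}Y^2]\le\|T_N\|_q^{2-q}\|Y\|_r^2$. The error in Lemma~\ref{lem:weighted} is therefore $O(\|T_N\|_q\|Y\|_r/N)$. Now apply~\eqref{eq:centre}.
\end{proof}

\section{Optimality}

In this section $1=p_1\ge p_2\ge\dots\ge0$ is an arbitrary sequence. We define $\Err_r(N)$ by~\eqref{eq:err}, with $T_N$ replaced by a random variable $\tau\in\{1,\dots,N\}$ such that $\Pr[\tau\ge t]=p_t$ for $t\le N$.

\begin{thm}\label{thm:lower}
For every $C>0$ there is $c>0$ such that the following holds for all $(p_t)$, $1<r\le\infty$, $N\ge1$, $\sigma>0$ and $0<\delta\le1/3$. For any quantum estimator using at most $CN\ln(1/\delta)$ steps, there is a classical randomised algorithm $\A$, with $\sigma_r\le\sigma$ and $\Pr[T\ge t]\le p_t$ for all $t$, on which
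\[ \Pr\big[|\widetilde\mu-\mu|>c\,\sigma\,\Err_r(N)\big]>\delta. \]
\end{thm}

The hard algorithms $\A$ read one bit of an unknown string $z$ at each time, and are otherwise known. A step of $\A$ can be implemented with $O(1)$ quantum queries to $z$. We prove the bound even for estimators which may query $z$ directly.

\subsection{Smooth families of inputs}

The string $z$ is divided into independent {\em rows}. For a real parameter $\alpha$, row $i$ is obtained by measuring $e^{\alpha G_i}\omega_i$. Here $\omega_i$ is a unit vector and $G_i$ is an anti-Hermitian operator, on a register with one qubit for each bit of the row. Let $\mathsf X_k$ and $\mathsf Z_k$ be the Pauli operators on bit $k$. The next two lemmas combine the commutator bounds of the adversary method~\cite{hls} with the use of Chebyshev polynomials for small error probabilities~\cite{bcwz}.

\begin{lem}\label{lem:growth}
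Suppose that $\|G_i\|\le1$ and $\|[G_i,\mathsf Z_k]\|\le\gamma$ for all $i$ and $k$. Let $f(\alpha)$ be the acceptance probability of a $Q$-query algorithm, averaged over $z$. Then $f$ extends to an entire function, and $|f(\alpha)|\le e^{16Q\gamma|\alpha|}$ for complex $|\alpha|\le1$.
\end{lem}

\begin{proof}
Let $G=\sum_iG_i$ and $\omega=\bigotimes_i\omega_i$, and hold $z$ in a quantum register in the state $e^{\alpha G}\omega$. A query is the Hermitian unitary $O=\sum_k\proj k\otimes\mathsf Z_k$, where $\mathsf Z_0=I$. For real $\alpha$,
\[ f(\alpha)=\langle0,\omega|\,e^{-\alpha G}\,V_0^\dagger O\cdots OV_Q^\dagger P_{\rm acc}V_QO\cdots OV_0\,e^{\alpha G}\,|0,\omega\rangle, \]
where the unitaries $V_j$ and the projector $P_{\rm acc}$ commute with $G$. The right-hand side is entire. Its value is unchanged if we drop the outer exponentials and replace each of the $2Q$ factors $O$ by $O(\alpha)=e^{-\alpha G}Oe^{\alpha G}$.

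If bit $k$ is in row $i$, the $k$th block of $O(\alpha)$ is $e^{-\alpha G_i}\mathsf Z_ke^{\alpha G_i}$. For $|\alpha|\le1$ its derivative has norm at most $e^2\gamma\le8\gamma$. Thus $\|O(\alpha)\|\le1+8\gamma|\alpha|$, and the claim follows.
\end{proof}

\begin{lem}\label{lem:cheb}
Let $d\ge1$ be an integer and let $F$ be entire. If $|F(x)|\le e^d$ for $|x|\le100$, and $|F(x)|\le6^{-d}/4$ for $x\in[0,1]$, then $|F(2)|<1/2$.
\end{lem}

\begin{proof}
By Cauchy's estimate, the $k$th Taylor coefficient of $F$ has modulus at most $e^d100^{-k}$. So the Taylor polynomial of degree $d$ differs from $F$ by at most $(e/100)^d$ on $[0,1]$, and by at most $(e/50)^d$ at 2. By the extremal property of Chebyshev polynomials, its modulus at 2 is at most $(3+\sqrt8)^d\le6^d$ times its maximum modulus on $[0,1]$. Hence $|F(2)|\le1/4+(6e/100)^d+(e/50)^d<1/2$.
\end{proof}

All our rows use the same kind of generator. A row has at most $N$ bits, divided into blocks of lengths $c_0,\dots,c_J$. Let $P$ project onto the strings in which every block has even parity, and set
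\[ H=\frac1N\sum_k\mathsf X_k,\qquad G=HP-PH, \]
where $k$ ranges over the row. As $\|H\|\le1$ and $G=(I-P)HP-PH(I-P)$, we have $\|G\|\le1$. As $P$ commutes with $\mathsf Z_k$, we have $\|[G,\mathsf Z_k]\|\le2\|[H,\mathsf Z_k]\|=4/N$.

Let $\ket{\mathrm e}$ be the uniform superposition over strings in which every block is even. Let $\ket{\mathrm o_j}$ be the uniform superposition over strings in which only block $j$ is odd. Then
\begin{equation}\label{eq:rot}
G\ket{\mathrm e}=g:=\sum_j\frac{c_j}N\ket{\mathrm o_j},\qquad G\ket{\mathrm o_j}=-\frac{c_j}N\ket{\mathrm e}.
\end{equation}
So, on the span of these states, $e^{\alpha G}$ is a rotation by the angle $\alpha\|g\|$ in the plane of $\ket{\mathrm e}$ and $g$.

\subsection{The hard subroutines}

Call $z$ {\em admissible} if the corresponding algorithm has $\|X\|_r\le1$ and $\Pr[T\ge t]\le p_t$ for all $t$. Write $\mu_z$ for its mean output.

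\begin{lem}\label{lem:hard}
There is a family of algorithms and input distributions of the above form, indexed by an integer $M$, and a non-decreasing function $\mu(\alpha)$ on $[0,1/8]$, with the following properties.
\begin{enumerate}
\item $\mu(2\alpha)-\mu(\alpha)\ge\alpha^2\Err_r(N)/16$ for $0\le\alpha\le1/16$.
\item For each $\eta>0$, the probability that $z$ is admissible and $|\mu_z-\mu(\alpha)|\le\eta$ tends to 1 as $M\to\infty$, uniformly in $\alpha\in[0,1/8]$.
\end{enumerate}
\end{lem}

\begin{proof}
{\bf The case $r>2$.} For each $t\le N$ there are $M$ rows consisting of a single block of $t$ bits, each with $\omega=(\ket{\mathrm e}+\ket{\mathrm o_0})/\sqrt2$. The algorithm draws $t$ from the distribution of $\tau$ and reads a random row of length $t$. It outputs $y_t=(t/\|\tau\|_q)^{q-1}$ if the row is odd, and $-y_t$ if it is even. Since $\|y_\tau\|_r=1$, every $z$ is admissible.

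By~\eqref{eq:rot}, the average of $\mu_z$ is $\mu(\alpha)=\E[y_\tau\sin(2\alpha\tau/N)]$. On $[0,1/8]$ its derivative is at least $\E[y_\tau\tau]/N=\Err_r(N)$, which gives the first property. The second follows from Hoeffding's inequality.

\medskip\noindent
{\bf The case $r\le2$.} Let $\beta=L(N)/N$, let $t^*$ be the largest $t\le N$ with $\sqrt{p_t}\ge\beta/2$, and let $J=\lfloor\log_2t^*\rfloor$. There are $M$ rows of $2^J$ bits each. For $0\le j\le J$, block $j$ occupies the positions in $(2^{j-1},2^j]$, so $c_j\ge2^{j-1}$. Set $\rho_0=1$, $\rho_j=p_{2^j}/4$ for $1\le j\le J$, and $\rho_{J+1}=0$. Define
\[ \pi_j=\rho_j-\rho_{j+1},\qquad\omega=\sum_{j=0}^J\sqrt{\pi_j}\,\ket{\mathrm o_j},\qquad s=\ip g\omega=\frac1N\sum_{j=0}^Jc_j\sqrt{\pi_j}. \]
The algorithm reads a random row from the left. It halts with output 0 at the end of the first odd block. If every block is even, it halts at the end of the row with output $s^{-2/r}$.

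We claim that $\beta/16\le s\le\beta$. The upper bound holds because $\pi_j\le p_{2^j}\le p_t$ for every position $t$ in block $j$. For the lower bound,
\[ \frac{N\beta}2\le\sum_{t\le t^*}\sqrt{p_t}\le\sum_{j=0}^J2^j\sqrt{p_{2^j}}\le2\sum_{j=0}^J2^j\sum_{i\ge j}\sqrt{\pi_i}\le4\sum_{i=0}^J2^i\sqrt{\pi_i}\le8Ns. \]

By~\eqref{eq:rot}, every block of a row is even with probability $s^2u(\alpha)^2$, where $u(\alpha)=\sin(\alpha\|g\|)/\|g\|$. On $[0,1/8]$, $u$ is increasing and $0.99\alpha\le u(\alpha)\le\alpha$. The average of $\mu_z$ is $\mu(\alpha)=s^{2/q}u(\alpha)^2$. As $2/q\le1$, we get
\[ \mu(2\alpha)-\mu(\alpha)\ge\alpha^2s^{2/q}\ge\alpha^2\Err_r(N)/16. \]

It remains to check admissibility. Averaged over $z$, $\E[|X|^r]=u(\alpha)^2\le1/64$. Also $\|e^{\alpha G}\omega-\omega\|\le\alpha\|G\omega\|=\alpha s$, and $s\le\beta\le2\sqrt{p_{2^j}}$ for $j\le J$. So the average probability that the algorithm reaches block $j\ge1$ is at most
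\[ (\sqrt{\rho_j}+\alpha s)^2\le\tfrac9{16}\,p_{2^j}. \]
The string $z$ is admissible if $\E[|X|^r]\le1$ and each block $j$ is reached with probability at most $p_{2^j}$. These are finitely many constraints on averages over $M$ independent rows. Each holds in expectation with a positive margin independent of $\alpha$ and $M$. Hoeffding's inequality again gives the second property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d=\lceil\ln1/\delta\rceil$. If an estimator fails with probability at most $\delta\le1/3$, the median of an odd number $k$ of repetitions fails with probability at most $(4\delta(1-\delta))^{k/2}\le\delta^{k/20}$. This is at most $6^{-d}/8$ for an absolute constant $k$. The repeated estimator makes $Q\le C_0Nd$ queries to $z$, where $C_0\ge1$ depends only on $C$.

Set $\alpha_0=1/(6400C_0)$ and $\Delta=\mu(2\alpha_0)-\mu(\alpha_0)$. Suppose, for a contradiction, that the original estimator has error at most $\Delta/4$ with probability at least $1-\delta$ on every admissible $z$. Choose $M$ so that the event in Lemma~\ref{lem:hard}, with $\eta=\Delta/8$, fails with probability at most $6^{-d}/8$.

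Let $f(\alpha)$ be the probability that the median exceeds $\mu(\alpha_0)+\Delta/2$. Then $f\le6^{-d}/4$ on $[0,\alpha_0]$, and $f(2\alpha_0)>1/2$. By Lemma~\ref{lem:growth} with $\gamma=4/N$, the function $F(x)=f(\alpha_0x)$ satisfies $|F(x)|\le e^{64C_0d\alpha_0|x|}\le e^d$ for $|x|\le100$. This contradicts Lemma~\ref{lem:cheb}.

So on some admissible $z$ the error exceeds $\Delta/4\ge\alpha_0^2\Err_r(N)/64$ with probability greater than $\delta$. Admissible strings have $\sigma_r\le2$. Multiplying the outputs by $\sigma/2$ throughout gives the theorem with $c=\alpha_0^2/128$.
\end{proof}

\section{Estimating a multilevel sum}\label{sec:ml}

Multilevel Monte Carlo~\cite{giles} expresses the quantity of interest as $\sum_{\ell=1}^k\E[X_\ell]$, where sampling $X_\ell$ takes $C_\ell$ steps and $\|X_\ell\|_2\le s_\ell$ for known $s_\ell>0$. An et al.~\cite{an} gave a quantum speedup by estimating each level separately. Even with Theorem~\ref{thm:ko}, dividing the error optimally among the levels costs $\epsilon^{-1}(\sum_\ell(C_\ell s_\ell)^{1/2})^2$ steps. With unbiased estimators, whose variances add, this would become $\epsilon^{-1}(\sum_\ell(C_\ell s_\ell)^{2/3})^{3/2}$.

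Classically one can instead choose the level at random~\cite{rg}. This makes the running time random, which has been an obstacle for quantum algorithms~\cite{swb}. With Lemma~\ref{lem:weighted} it gives a better bound than either of the above. We assume that a step can be controlled on $\ell$ at unit cost, as when the levels iterate one numerical scheme with different step sizes.

\begin{cor}
The sum $\sum_\ell\E[X_\ell]$ can be estimated to within $\epsilon$, with probability at least $0.97$, using $O(\max_\ell C_\ell+\epsilon^{-1}\sum_\ell C_\ell s_\ell)$ steps.
\end{cor}

\begin{proof}
Let $s=\sum_\ell s_\ell$. Let $\A$ choose $\ell$ with probability $s_\ell/s$ and output $Y=sX_\ell/s_\ell$. Then
\[ \E[Y]=\sum_\ell\E[X_\ell],\qquad\E[T]=\frac1s\sum_\ell C_\ell s_\ell,\qquad\E[TY^2]\le s\sum_\ell C_\ell s_\ell. \]
For $N\ge\max_\ell C_\ell$, Lemma~\ref{lem:weighted} with $q=1$ gives error $O(N^{-1}\sum_\ell C_\ell s_\ell)$.
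\end{proof}

For example, suppose that $C_\ell=\Theta(2^\ell)$, $s_\ell=\Theta(2^{-\ell})$ and $k=\log_2(1/\epsilon)+O(1)$, as for a scheme of strong order one. The cost is then $O(\epsilon^{-1}\log(1/\epsilon))$. The two level-by-level bounds give $O(\epsilon^{-1}\log^2(1/\epsilon))$ and $O(\epsilon^{-1}\log^{3/2}(1/\epsilon))$.

\end{document}
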